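# Almost everywhere consistency of kNN conditional density estimators with missing responses: grid width and mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local constant and local linear estimators of a conditional density whose two bandwidths are nearest neighbor distances: $k$ neighbors among the covariates and $l$ among the observed responses. Responses are missing at random. We ask when these estimators converge almost completely at almost every point, uniformly over a grid of pairs $(k,l)$, without any continuity of the density or of the positive observation probability. We assume the absence of distance ties, a nondegenerate local design, and the usual conditions on the kernels and on the growth of $k$ and $l$. On covariate spaces of $\sigma$-finite Nagata dimension, convergence holds for every conditional density if the dyadic scales of $(k/n,l/n)$ form a set of finite width. It holds for grids of any width if the mutual information is finite. In Euclidean space, with kernels bounded below near zero, both results are optimal: on every grid of infinite width the estimator can be unbounded at almost every point, and no weaker moment condition on the information density prevents this. The main tool is a weak type $(1,1)$ inequality for products of intervals with balls of prescribed probability.

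**Mathematics Subject Classification (2020).** 62G07, 62G20, 62R10, 42B25, 28A15

**Keywords.** conditional density, k nearest neighbors, local linear method, missing at random, almost complete convergence, mutual information

## 1. Introduction

The conditional density describes the whole effect of a covariate on a response, and it is the starting point for modal prediction and for predictive regions. Its estimation requires two smoothing parameters, one for each variable. This paper shows that the way in which they are coupled decides whether the estimator is consistent for all distributions.

For functional covariates, the kernel estimator goes back to Ferraty et al. [10]. Chikr Elmezouar et al. [4] combined local linear fitting with $k$ nearest neighbor (kNN) smoothing, and Almanjahie et al. [1] extended this construction to responses missing at random (MAR). In [1], each bandwidth is a nearest neighbor distance in its own marginal sample. Convergence is proved for deterministic numbers of neighbors $(k,l)$ and a Hölder density, whereas in the computations the pair is selected from a product grid. The results that are uniform in the smoothing parameter, such as [9, 14], also rely on continuity of the target.

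For regression, continuity is known to be superfluous. Devroye [6] proved almost everywhere consistency of the kNN estimator in $\mathbb R^D$. In metric spaces the matter is governed by the differentiation of measures and by the Nagata dimension; see Preiss [16], Cérou and Guyader [3], Collins et al. [5], Kumari and Pestov [15] and, most recently, Györfi et al. [12]. These works involve a single smoothing parameter. For conditional densities, Györfi and Kohler [11] obtained distribution-free consistency of a partitioning estimator in an integrated sense.

With two parameters, pointwise convergence leads to differentiation along rectangles. For Lebesgue measure in the plane, the class $L\log L$ is sufficient by Jessen et al. [13] and optimal by Saks [17]. Stokolos [18] showed that a translation invariant family of dyadic rectangles either differentiates $L^1$ or behaves like the family of all rectangles. The closest statistical work is that of Devroye and Krzyżak [7], who used strong differentiation to study product estimators of a Lebesgue density and showed that locally chosen bandwidths can destroy consistency.

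We ask the following question, which we have not found in the literature. *For which grids of pairs $(k,l)$ do the estimators of [1] converge at almost every point for every conditional density, and what must be assumed for the other grids?* Under the standing conditions of Section 2, and with a fixed number of local regressors, we prove three results.

1. On spaces of $\sigma$-finite Nagata dimension, grids of finite width need no condition on the conditional density. The diagonal grid $l=k$ is an example.
2. On the same spaces, finite mutual information suffices for grids of any width. A stronger moment condition covers the local constant estimator for Gaussian curves with geometrically decreasing eigenvalues.
3. In $\mathbb R^D$, with kernels bounded below near zero, finite width is necessary in the first result. For every grid of infinite width, mutual information cannot be replaced by a weaker moment in the second.

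The main difficulty lies in the first result. The law of the covariate may be singular, so balls of the same probability can have very different radii. The smoothing windows then cannot be ordered by size in both variables at once, as the classical covering arguments require. We order them by probability and introduce a selection rule suited to this order. The second result adapts the iteration argument of [13]. The third adapts the constructions of [17, 18] so that both marginals are uniform, which fixes the nearest neighbor bandwidths.

Section 2 contains the framework, and Section 3 the theorems and the lemmas on which they rest. Section 4 discusses the choice of a grid and Section 5 concludes. The proofs are in the appendix.

## 2. The missing data framework

Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)\in\mathcal F\times\mathbb R\times\{0,1\}$, where $(\mathcal F,d)$ is a separable metric space. If $d$ is a semi-metric, curves at distance zero are identified, and all conditioning is on the resulting class. We write $\mu$ and $\nu$ for the laws of $X$ and $Y$, $B(x,r)$ for the closed ball, and $\phi_x(r)=\mu(B(x,r))$.

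The conditional density $\varphi(y|x)$ is only assumed to be jointly measurable. The response is observed when $\delta=1$, and $\mathbb P(\delta=1|X,Y)=P(X)$ for a measurable function $P$. Put
$$f(y)=\int\varphi(y|u)\,d\mu(u),\qquad g(y)=\int P(u)\varphi(y|u)\,d\mu(u),\qquad \chi(x,y)=\frac{\varphi(y|x)}{f(y)}.$$
The mutual information is $I(X;Y)=\mathbb E\log\chi(X,Y)$. We suppose that, for $\mu$-almost every $x$,
$$P(x)>0,\qquad \phi_x(0)=0,\qquad \phi_x\text{ is continuous}.\tag{2.1}$$
The last two requirements exclude distance ties. Let $\mathcal F_0$ be a Borel set of full measure, contained in the support of $\mu$, on which (2.1) holds. For $0<s<1$ define
$$r_s(x)=\inf\{r:\phi_x(r)\ge s\},\qquad B_s(x)=B(x,r_s(x)).$$
The function $r_s$ is 1-Lipschitz. For $x\in\mathcal F_0$ we have $\mu(B_s(x))=s$, and $r_s(x)\to0$ as $s\to0$.

Let $h_k$ be the distance from $x$ to the $k$-th nearest covariate, and $\ell_l$ the distance from $y$ to the $l$-th nearest *observed* response. Fix $J\ge0$ and a measurable $\beta:\mathcal F^2\to\mathbb R^J$ with $|\beta(u,x)|\le d(u,x)$. Set $Z_h(u)=(1,\beta(u,x)'/h)'$, $Z_i=Z_{h_k}(X_i)$ and $K_i=K(d(x,X_i)/h_k)$. The intercept of the local least squares fit is
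$$\widehat\varphi_{k,l}(y|x)=\sum_{i=1}^n\frac{W_{ik}}{\ell_l}H\Big(\frac{y-Y_i}{\ell_l}\Big),\qquad W_{ik}=\delta_iK_i\,e_1'S_k^{-1}Z_i,\qquad S_k=\sum_{i=1}^n\delta_iK_iZ_iZ_i',\tag{2.2}$$
where $e_1$ is the first coordinate vector. Note that $\sum_iW_{ik}=1$. We set the estimator to zero when it is undefined.

The case $J=0$ is the local constant estimator. Taking basis coefficients for $\beta$ gives the Hilbertian estimator of [1] with fixed threshold $J$. The case $J=1$ gives its semi-metric estimator, which is based on [2]. We assume that
$$\begin{gathered}K\ge0\text{ is bounded, measurable and supported in }[0,1],\\ H\text{ is a continuous probability density supported in }[-1,1].\end{gathered}\tag{2.3}$$
We also assume that, for $\mu$-almost every $x$,
$$\liminf_{h\to0}\lambda_{\min}(\Gamma_x(h))>0,\qquad \Gamma_x(h)=\frac1{\phi_x(h)}\int K\Big(\frac{d(x,u)}h\Big)Z_h(u)Z_h(u)'\,d\mu(u).\tag{2.4}$$
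Condition (2.4) is automatic for $J=0$ if $\inf_{[0,1]}K>0$. It also holds if $X$ has a density in Euclidean $\mathbb R^D$, $\int K>0$, and either $J=0$ or $\beta(u,x)=u-x$. Indeed, at each Lebesgue point where the density is positive, $\Gamma_x(h)$ then tends to a positive diagonal matrix $\Gamma$.

A *grid* is a sequence of nonempty sets $\Lambda_n\subset\{1,\dots,n\}^2$ such that
$$\max_{(k,l)\in\Lambda_n}\frac{k+l}n\to0,\qquad \min_{(k,l)\in\Lambda_n}\frac{kl}{n\log n}\to\infty.\tag{2.5}$$
The second requirement is condition (3.6) of [1]. The sets $\Lambda_n$ may be singletons. We study the property
$$\max_{(k,l)\in\Lambda_n}|\widehat\varphi_{k,l}(y|x)-\varphi(y|x)|\to0\quad\text{a.co., for }\mu\otimes\nu\text{-almost every }(x,y).\tag{U}$$
Here a.co. (almost completely) means that the probabilities of exceeding any fixed $\varepsilon>0$ are summable in $n$. Property (U) gives strong consistency for every rule that selects $(k,l)$ from $\Lambda_n$.

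The *scale* of $(k,l)\in\Lambda_n$ is
$$(a,b)=\big(\lfloor\log_2(n/k)\rfloor,\ \lfloor\log_2(n/l)\rfloor\big).$$
Let $\mathcal S$ be the set of all scales, over all $n$. An *antichain* of length $w$ in $\mathbb Z^2$ is a family with $a_1<\dots<a_w$ and $b_1>\dots>b_w$. The *width* of a subset of $\mathbb Z^2$ is the supremum of the lengths of its antichains. The width of the grid is that of $\mathcal S$.

## 3. Almost everywhere consistency of the kNN estimators

### 3.1. Finite width case

Say that $F\subset\mathcal F$ has *property $(N,R)$* if, among any $N+1$ closed balls with centers in $F$, radii less than $R$ and a common point, one contains the center of another. The space $\mathcal F$ has *$\sigma$-finite Nagata dimension* if it is a countable union of closed sets, each having such a property for some $N$ and $R>0$; see [5, 16].

Finite-dimensional normed spaces, and hence the projection semi-metrics, are examples. So is a countable union of finite-dimensional subspaces of a Hilbert space, as one sees by projecting the common point onto the subspace that contains the centers. An infinite-dimensional Hilbert space is not an example, and kNN regression can already fail there [3].

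**Theorem 1.** Assume (2.1) and (2.3)–(2.5). If $\mathcal F$ has $\sigma$-finite Nagata dimension and the grid has finite width, then (U) holds for every conditional density $\varphi$.

**Proof:** The theorem follows from the next three lemmas, as shown at the end of the appendix. We write $\Pi$ for the product of $\mu$ and Lebesgue measure.

**Lemma 1.** Let $F\subset\mathcal F_0$ be a Borel set with property $(N,R)$. Let $1>s_1\ge\dots\ge s_q>0$ and $t_1\ge\dots\ge t_q>0$, with $r_{s_1}<R$ on $F$. For $z=(x,y)$ put $Q_j(z)=B_{s_j}(x)\times[y-t_j,y+t_j]$. Then, for all $G\in L^1(\Pi)$ and $\lambda>0$,
$$\Pi\Big\{z\in F\times\mathbb R:\ \max_{j\le q}\frac1{2s_jt_j}\int_{Q_j(z)}|G|\,d\Pi>\lambda\Big\}\le\frac{C_N}\lambda\int|G|\,d\Pi,$$
where $C_N$ depends only on $N$.

For integers $a\ge1$ and $b$, put $Q_{a,b}(x,y)=B_{2^{-a}}(x)\times[y-2^{-b},y+2^{-b}]$ and
$$\Omega_{a,b}G(z)=\frac1{\Pi(Q_{a,b}(z))}\int_{Q_{a,b}(z)}|G-G(z)|\,d\Pi .$$
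For $1\le p<\infty$, say that $\mu$ satisfies $(D_p)$ if, for every $G\in L^p(\mu)$,
$$\lim_{r\to0}\frac1{\phi_x(r)}\int_{B(x,r)}|G-G(x)|\,d\mu=0\quad\text{for }\mu\text{-almost every }x.\tag{3.1}$$

**Lemma 2.** Assume (2.1) and let $\mathcal F$ have $\sigma$-finite Nagata dimension. If $\mathcal T\subset\mathbb Z^2$ has finite width and $G\in L^1(\Pi)$, then $\Omega_{a,b}G\to0$ $\Pi$-almost everywhere as $\min(a,b)\to\infty$ in $\mathcal T$. Moreover, $\mu$ satisfies $(D_1)$.

The last assertion is the differentiation theorem of Preiss [16], which we recover here in the absence of ties.

**Lemma 3.** Assume (2.3) and (2.5). Let $x\in\mathcal F_0$ satisfy (2.4) and the limit (3.1) for $G=P$. Let $y$ be a Lebesgue point of $g$ with $g(y)>0$. Suppose that, for every $A\ge1$,
$$\max_{(k,l)\in\Lambda_n}\frac{n^2}{kl}\int_{B_{2k/n}(x)}\int_{|v-y|\le Al/n}|\varphi(v|u)-\varphi(y|x)|\,dv\,d\mu(u)\to0.\tag{3.2}$$
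Then the convergence in (U) holds at $(x,y)$. ■

### 3.2. Arbitrary grid case

**Theorem 2.** Assume (2.1) and (2.3)–(2.5). Then (U) holds, whatever the width of the grid, in each of the following cases.

(i) $\mu$ satisfies $(D_1)$ and $I(X;Y)<\infty$. The first condition is automatic if $\mathcal F$ has $\sigma$-finite Nagata dimension.

(ii) For some $p>1$, $\mu$ satisfies $(D_p)$ and $\mathbb E\,\chi(X,Y)^{p-1}<\infty$.

**Proof:** We combine Lemma 3 with the following lemma, in which $\varphi$ denotes the function $(u,v)\mapsto\varphi(v|u)$.

**Lemma 4.** Under the conditions of Theorem 2, $\Omega_{a,b}\varphi\to0$ $\mu\otimes\nu$-almost everywhere as $\min(a,b)\to\infty$. ■

Case (ii) applies to infinite-dimensional designs. Let $X$ be a centered Gaussian element of a separable Hilbert space, whose covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ satisfy $\lambda_{j+m}\le\lambda_j/2$ for some $m$ and all $j$. Theorem E of the preprint by Wang et al. [19] states that $(D_p)$ then holds for every $p>1$. Spheres are null sets, as one sees by conditioning on all coordinates but one. This gives the next statement.

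**Corollary 1.** For such a Gaussian covariate, assume (2.3), (2.5), $\inf_{[0,1]}K>0$ and $P>0$ almost everywhere. If $\mathbb E\,\chi(X,Y)^\eta<\infty$ for some $\eta>0$, the local constant estimator satisfies (U).

### 3.3. Optimality of the conditions

In this part, $\mathcal F=\mathbb R^D$ with the Euclidean distance, and either $J=0$ or $\beta(u,x)=u-x$. Besides (2.3), we assume that for some $\tau\in(0,1]$,
$$K\ge\tau\text{ on }[0,\tau],\qquad H\ge\tau\text{ on }[-\tau,\tau].\tag{3.3}$$

**Theorem 3.** In this setting, let the grid satisfy (2.5) and have infinite width. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\liminf_{r\to\infty}\Psi(r)/\log r=0$. There is a joint density with $X$ uniform on $[0,1]^D$, $Y$ uniform on $[0,1]$ and $\mathbb E\,\Psi(\chi(X,Y))<\infty$ such that, with no missing data and for almost every $(x,y)\in[0,1]^{D+1}$,
$$\limsup_{n\to\infty}\ \max_{(k,l)\in\Lambda_n}\widehat\varphi_{k,l}(y|x)=\infty\quad\text{almost surely}.$$

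**Proof:** Let $\Delta_{\alpha,\gamma}(x,y)$ be the product of the dyadic cube of side $2^{-\alpha}$ containing $x$ and the dyadic interval of length $2^{-\gamma}$ containing $y$. Let $\bar\chi_{\alpha,\gamma}(x,y)$ be the average of $\chi$ over this box. The result rests on two lemmas.

**Lemma 5.** Let $\mathcal T\subset\mathbb N^2$ have infinite width, and let $\Psi$ be as in Theorem 3. There is a density $\chi$ on $[0,1]^D\times[0,1]$, with uniform marginals and $\int\chi\Psi(\chi)<\infty$, with the following property. For almost every $(x,y)$, we have $\bar\chi_{\alpha,\gamma}(x,y)\to\infty$ along a sequence in $\mathcal T$ with $\min(\alpha,\gamma)\to\infty$.

**Lemma 6.** There are an integer $j_0\ge1$ and a constant $c>0$, depending only on $D$ and the kernels, with the following property. Let $(X,Y)$ have a density $\chi$ with uniform marginals, let $\delta\equiv1$, and let $(x,y)\in(0,1)^{D+1}$. To $(k,l)\in\Lambda_n$ of scale $(a,b)$ associate
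$$(\alpha,\gamma)=(\lceil a/D\rceil+j_0,\ b+j_0).\tag{3.4}$$
Along any sequence of such pairs with $n\to\infty$ and $\bar\chi_{\alpha,\gamma}(x,y)\ge1$,
$$\mathbb P\big(\widehat\varphi_{k,l}(y|x)\ge c\,\bar\chi_{\alpha,\gamma}(x,y)\big)\to1.$$
■

When $(X,Y)$ has a joint density and $P>0$, conditions (2.1) and (2.4) hold in this setting. The three theorems therefore give a complete answer.

**Corollary 2.** In the setting of this subsection, assume (2.5) and consider all models with a joint Lebesgue density and a measurable $P>0$.

(i) Property (U) holds in all these models if and only if the grid has finite width.

(ii) Suppose that the width is infinite and $\Psi\ge0$ is nondecreasing. Then $\mathbb E\,\Psi(\chi(X,Y))<\infty$ guarantees (U) if and only if $\liminf_{r\to\infty}\Psi(r)/\log r>0$.

## 4. Practical aspects

The two extreme points of an antichain of length $w$ differ by at least $w-1$ in each coordinate, in opposite directions. Hence a set within bounded distance of a chain of $\mathbb Z^2$ has finite width. Subject to (2.5), Theorem 1 therefore covers:

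- deterministic sequences for which $k_n/n$ and $l_n/n$ are within constant factors of nonincreasing sequences;
- any data-driven choice of $k$ when $l=k$, or more generally when $l=\lceil n(k/n)^\rho\rceil$ for a fixed $\rho>0$.

On the other hand, let $k$ range over $[n^{\theta_1},n^{\theta_2}]$, with $1/2<\theta_1<\theta_2<1$. If $l$ ranges over the same interval, $\mathcal S$ contains all distant lattice points of a sector, so its width is infinite. This is the natural asymptotic version of the product grid of [1]. The width remains infinite if $l=\lceil n^{\theta_1}\rceil$ is deterministic and only $k$ is selected.

Thus selecting $k$ and $l$ together along an increasing curve requires nothing of the density. Selecting $k$ alone, with $l$ fixed in advance, can require finite mutual information to be safe for every selection rule. Theorem 3 concerns the worst pair in the grid, and does not assert that a particular cross-validation rule selects that pair.

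## 5. Conclusion and prospects

For covariates with a Euclidean density, the width of the grid determines whether the kNN estimators are consistent at almost every point for all conditional densities. When it is infinite, mutual information is the optimal moment condition. The positive results extend to spaces of $\sigma$-finite Nagata dimension under the no-ties and design conditions, and they ask only positivity of the observation probability.

We have not treated distance ties, a growing number $J$ of regressors, or local linear fits that violate (2.4). It would be interesting to know whether Corollary 1 holds under finite mutual information alone, and whether the cross-validation rule of [1] avoids the bad pairs of Theorem 3.

## References

[1] I.M. Almanjahie, W.M. Alahmari and A. Laksaci, *The k nearest neighbors local linear estimator of functional conditional density when there are missing data*, Hacet. J. Math. Stat. **51** (3), 914-931, 2022.

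[2] J. Barrientos-Marin, F. Ferraty and P. Vieu, *Locally modelled regression and functional data*, J. Nonparametr. Stat. **22** (5), 617-632, 2010.

[3] F. Cérou and A. Guyader, *Nearest neighbor classification in infinite dimension*, ESAIM Probab. Stat. **10**, 340-355, 2006.

[4] Z. Chikr Elmezouar, I.M. Almanjahie, A. Laksaci and M. Rachdi, *FDA: strong consistency of the kNN local linear estimation of the functional conditional density and mode*, J. Nonparametr. Stat. **31** (1), 175-195, 2019.

[5] B. Collins, S. Kumari and V.G. Pestov, *Universal consistency of the k-NN rule in metric spaces and Nagata dimension*, ESAIM Probab. Stat. **24**, 914-934, 2020.

[6] L. Devroye, *Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates*, Z. Wahrsch. Verw. Gebiete **61**, 467-481, 1982.

[7] L. Devroye and A. Krzyżak, *New multivariate product density estimators*, J. Multivariate Anal. **82** (1), 88-110, 2002.

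[8] R.P. Dilworth, *A decomposition theorem for partially ordered sets*, Ann. of Math. **51** (1), 161-166, 1950.

[9] U. Einmahl and D.M. Mason, *Uniform in bandwidth consistency of kernel-type function estimators*, Ann. Statist. **33** (3), 1380-1403, 2005.

[10] F. Ferraty, A. Laksaci and P. Vieu, *Estimating some characteristics of the conditional distribution in nonparametric functional models*, Stat. Inference Stoch. Process. **9** (1), 47-76, 2006.

[11] L. Györfi and M. Kohler, *Nonparametric estimation of conditional distributions*, IEEE Trans. Inform. Theory **53** (5), 1872-1879, 2007.

[12] L. Györfi, V.G. Pestov, H. Walk and R. Weiss, *On k-nearest-neighbor regression in metric spaces*, arXiv:2610.41896, 2026.

[13] B. Jessen, J. Marcinkiewicz and A. Zygmund, *Note on the differentiability of multiple integrals*, Fund. Math. **25**, 217-234, 1935.

[14] L. Kara-Zaitri, A. Laksaci, M. Rachdi and P. Vieu, *Data-driven kNN estimation in nonparametric functional data analysis*, J. Multivariate Anal. **153**, 176-188, 2017.

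[15] S. Kumari and V.G. Pestov, *Universal consistency of the k-NN rule in metric spaces and Nagata dimension. II*, ESAIM Probab. Stat. **28**, 132-160, 2024.

[16] D. Preiss, *Dimension of metrics and differentiation of measures*, in General Topology and its Relations to Modern Analysis and Algebra V, 565-568, Heldermann, 1983.

[17] S. Saks, *On the strong derivatives of functions of intervals*, Fund. Math. **25**, 235-252, 1935.

[18] A.M. Stokolos, *On the differentiation of integrals of functions from $L\varphi(L)$*, Studia Math. **88**, 103-120, 1988.

[19] Z. Wang, J. Yu, F. Zhang, X. Zhang and S. Zhao, *The Lebesgue differentiation theorem in infinite dimensions*, arXiv:2612.15441, 2026.

## Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line.

**Proof of Lemma 1.** We use the following counting fact twice. Let $\omega$ be a finite measure on a set $T$, and let $\mathcal R\subset T^2$ be a measurable symmetric relation. If any $M$ points of $T$, repetitions allowed, include a related pair, then a union bound in $T^M$ gives
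$$\omega(T)^2\le\binom M2(\omega\otimes\omega)(\mathcal R).\tag{A.1}$$

*Step 1: reverse balls.* For $s\le s_1$ and $u\in\mathcal F$, put $B_s^*(u)=\{x\in F:u\in B_s(x)\}$. Relate two points of $B_s^*(u)$ if one lies in the ball $B_s$ of the other. This relation has $\mu\otimes\mu$-measure at most $2s\,\mu(B_s^*(u))$. By property $(N,R)$, (A.1) applies with $M=N+1$, so
$$\mu(B_s^*(u))\le N(N+1)s.$$
This is a fixed-mass form of Stone's lemma; compare [12, 15].

Put $N_1=1+N(N+1)$ and $m_j=2s_jt_j$. For $z=(x,y)\in F\times\mathbb R$, define
$$\widetilde Q_j(z)=\big((B_{s_j}(x)\cap F)\cup B^*_{s_j}(x)\big)\times[y-t_j,y+t_j].$$
Then $\Pi(\widetilde Q_j(z))\le N_1m_j$, and $z'\in\widetilde Q_j(z)$ if and only if $z\in\widetilde Q_j(z')$.

*Step 2: selection.* Let $E$ be the part of the level set on which $|y|\le y_0$. It suffices to bound $\Pi(E)$ independently of $y_0$. Split $E$ into sets $E_1,\dots,E_q$ according to the first index at which the average exceeds $\lambda$. Define inductively
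$$E_j'=\Big\{z\in E_j:\ \sum_{i<j}\frac{\Pi(E_i'\cap\widetilde Q_i(z))}{m_i}\le1\Big\},\qquad E'=\bigcup_jE_j'.$$
The function $L(z)=\sum_{i\le q}\Pi(E_i'\cap\widetilde Q_i(z))/m_i$ exceeds 1 on $E\setminus E'$. By symmetry and Fubini's theorem,
$$\int_{F\times\mathbb R}L\,d\Pi=\sum_i\int_{E_i'}\frac{\Pi(\widetilde Q_i(z'))}{m_i}\,d\Pi(z')\le N_1\Pi(E').$$
Therefore
$$\Pi(E)\le(1+N_1)\Pi(E').\tag{A.2}$$

*Step 3: overlap.* Let $\omega$ be the finite measure on $E'$ that equals $\Pi/m_j$ on $E_j'$. Fix $(u,v)\in\mathcal F\times\mathbb R$ and put
$$T_{u,v}=\bigcup_j\{z\in E_j':(u,v)\in Q_j(z)\}.$$
For $i\le j$, relate $z\in E_j'$ and $z'\in E_i'$ if $z'\in\widetilde Q_i(z)$, and extend this relation by symmetry.

Among any $2N+1$ points of $T_{u,v}$, there are $N+1$ whose second coordinates lie on the same side of $v$. Their balls all contain $u$. Hence two of them, say $(x,y)\in E_j'$ and $(x',y')\in E_i'$ with $i\le j$, satisfy
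$$x\in B_{s_i}(x')\qquad\text{or}\qquad x'\in B_{s_j}(x)\subset B_{s_i}(x).$$
They also satisfy $|y-y'|\le\max(t_i,t_j)=t_i$, so they are related.

Now fix $z\in E_j'$. The points related to $z$ with index $i<j$ have $\omega$-measure at most 1, by the selection rule. Those with index $j$ have $\omega$-measure at most $N_1$. So the relation on $T_{u,v}$ has $\omega\otimes\omega$-measure at most $2(1+N_1)\omega(T_{u,v})$, and (A.1) yields
$$\omega(T_{u,v})\le2N(2N+1)(1+N_1).\tag{A.3}$$

*Step 4: conclusion.* By the definition of $E_j$ and Fubini's theorem,
$$\lambda\,\Pi(E')\le\sum_j\int_{E_j'}\frac1{m_j}\int_{Q_j(z)}|G|\,d\Pi\,d\Pi(z)=\int|G(u,v)|\,\omega(T_{u,v})\,d\Pi(u,v).$$
With (A.2) and (A.3), this proves the lemma with $C_N=2N(2N+1)(1+N_1)^2$.

**Proof of Lemma 2.** The set $\mathcal F_0$ is covered by countably many sets
$$F=\{x\in F^*\cap\mathcal F_0:\ \phi_x(R/2)\ge2^{-a_0}\},$$
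where $F^*$ is closed with property $(N,R)$ and $a_0\ge1$ is an integer. Fix one of them, and let $w$ be the width of $\mathcal T$.

By Dilworth's theorem [8], every finite subset of $\mathcal T\cap\{a\ge a_0\}$ is a union of at most $w$ chains for the coordinatewise order. Lemma 1 applies to each chain. Let $\mathcal MG$ be the supremum of the averages of $|G|$ over $Q_{a,b}$, for $(a,b)\in\mathcal T$ with $a\ge a_0$. Passing to the monotone limit, we obtain
$$\Pi\{z\in F\times\mathbb R:\mathcal MG(z)>\lambda\}\le wC_N\|G\|_1/\lambda.$$

If $G_0$ is continuous and integrable, then $\Omega_{a,b}G_0(z)\to0$, because the windows shrink to $z$. Hence
$$\limsup\Omega_{a,b}G\le\mathcal M(G-G_0)+|G-G_0|.$$
On $F\times\mathbb R$, the right side exceeds $2\lambda$ on a set of measure at most $(wC_N+1)\|G-G_0\|_1/\lambda$. Such functions $G_0$ are dense in $L^1(\Pi)$, which proves the first assertion.

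For $G\in L^1(\mu)$, apply this assertion to $G(u)\mathbb 1_{[-1,1]}(v)$ along the diagonal $a=b$. This gives (3.1) along the balls $B_{2^{-a}}(x)$. If $2^{-a-1}\le\phi_x(r)<2^{-a}$, then $B(x,r)$ is contained in $B_{2^{-a}}(x)$ and carries at least half of its mass. So (3.1) holds along all radii.

**Proof of Lemma 3.** Write $s=k/n$, $t=l/n$ and $\kappa_n=\min_{\Lambda_n}kl/n$. Each of $k$, $l$ and $kt$ is at least $\kappa_n$. Call an event *negligible* if its probability is at most $Ce^{-c\kappa_n}$ for large $n$, uniformly in $(k,l)\in\Lambda_n$. Since $|\Lambda_n|\le n^2$ and $\kappa_n/\log n\to\infty$, the probabilities of the unions of such events over $\Lambda_n$ are summable in $n$.

*Bandwidths.* The number of covariates in $B_{2s}(x)$ is binomial with mean $2k$. For fixed $\rho>0$, the number of observed responses within $\rho t$ of $y$ is binomial with mean $2\rho g(y)l(1+o(1))$. Fix $A\ge1$ with $1/A<g(y)<A/4$. By Chernoff's bounds, outside a negligible event,
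$$h_k\le r_{2s}(x),\qquad t/A\le\ell_l\le At.\tag{A.4}$$

*Weights.* There are no ties. So, given $h_k=h$ and the set of indices of the $k-1$ closer covariates, the corresponding pairs $(X_i,\delta_i)$ are independent, with $X_i\sim\mu(\cdot\,|B(x,h))$. The matrices $\delta_iK_iZ_iZ_i'$ have entries bounded by $\|K\|_\infty$. By (3.1) for $P$, their conditional mean is $P(x)\Gamma_x(h)+o(1)$ as $h\to0$. The $k$-th neighbor adds a positive semidefinite matrix.

Hoeffding's inequality, (2.4) and (A.4) give $\lambda_{\min}(S_k)\ge ck$ outside a negligible event. In that case,
$$\max_i|W_{ik}|\le C_0/k.\tag{A.5}$$
At most $k$ weights are nonzero, and they belong to covariates in $B_{2s}(x)$.

*Oscillation.* Fix $\varepsilon\in(0,1)$ and put
$$V_i=\mathbb 1\{X_i\in B_{2s}(x)\}\int_{|v-y|\le At}|\varphi(v|X_i)-\varphi(y|x)|\,dv .$$
These variables are independent and lie in $[0,2]$ for large $n$. By (3.2), $\mathbb E\sum_iV_i=o(kt)$ uniformly on $\Lambda_n$. Since $e^{V_i/2}\le1+V_i$,
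$$\mathbb P\Big(\sum_iV_i>\varepsilon kt\Big)\le\exp\big(-\varepsilon kt/2+o(kt)\big),$$
so this event is negligible.

*Responses.* Let $\mathcal D$ be the $\sigma$-field generated by all the $(X_i,\delta_i)$. We work on the $\mathcal D$-measurable event where $h_k\le r_{2s}(x)$, (A.5) holds and $\sum_iV_i\le\varepsilon kt$. By the MAR assumption, given $\mathcal D$ the $Y_i$ are independent with densities $\varphi(\cdot|X_i)$.

For a bounded measurable $\psi$ supported in $[-A,A]$, put
$$\widehat T(\psi)=\frac1t\sum_iW_{ik}\,\psi\Big(\frac{y-Y_i}t\Big),\qquad U=\sum_{i:W_{ik}\ne0}\mathbb 1\{|Y_i-y|\le At\}.$$
Since the weights sum to one,
$$\Big|\mathbb E[\widehat T(\psi)|\mathcal D]-\varphi(y|x)\int\psi\Big|\le\frac{C_0\|\psi\|_\infty}{kt}\sum_iV_i\le C_0\|\psi\|_\infty\varepsilon.$$
Moreover, $\mathbb E[U|\mathcal D]\le C_1kt$, where $C_1=2A\varphi(y|x)+1$.

The summands of $\widehat T(\psi)$ are bounded by $C_0\|\psi\|_\infty/(kt)$. Their conditional variances add up to at most $C_1C_0^2\|\psi\|_\infty^2/(kt)$. By Bernstein's inequality, for each fixed $\psi$ and outside a negligible event,
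$$\Big|\widehat T(\psi)-\varphi(y|x)\int\psi\Big|\le(1+C_0\|\psi\|_\infty)\varepsilon,\qquad U\le2C_1kt.\tag{A.6}$$

*The random response bandwidth.* Put $H_\rho=\rho^{-1}H(\cdot/\rho)$. Then $\widehat\varphi_{k,l}(y|x)=\widehat T(H_\rho)$ with $\rho=\ell_l/t$, and $\rho\in[1/A,A]$ by (A.4). The family $\{H_\rho:1/A\le\rho\le A\}$ is compact in the supremum norm. Choose a finite $\varepsilon$-net in it and apply (A.6) to each member. If $\|H_\rho-H_{\rho'}\|_\infty\le\varepsilon$, then
$$|\widehat T(H_\rho)-\widehat T(H_{\rho'})|\le\varepsilon C_0U/(kt)\le2C_0C_1\varepsilon.$$
Thus, outside a negligible event,
$$|\widehat\varphi_{k,l}(y|x)-\varphi(y|x)|\le\big(1+C_0A\|H\|_\infty+2C_0C_1\big)\varepsilon.$$
The constants in this bound do not depend on $\varepsilon$, so the lemma follows.

**Proof of Lemma 4.** Take $p=1$ in case (i). Let $\chi^*(u,y)$ be the supremum of the $\nu$-averages of $\chi(u,\cdot)$ over intervals centered at $y$. On the line, this maximal operator is of weak type $(1,1)$ with constant 2 for every finite measure. Applying this to $\chi\mathbb 1\{\chi>\lambda/2\}$ gives
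$$\nu\{\chi^*(u,\cdot)>\lambda\}\le\frac4\lambda\int_{\{\chi(u,\cdot)>\lambda/2\}}\chi(u,v)\,d\nu(v).$$
We integrate against $p\lambda^{p-1}d\lambda$, over $\lambda\ge2$ if $p=1$ and over $\lambda>0$ otherwise, and then in $u$. This yields
$$\iint\chi^*\,d\mu\,d\nu\le2+4\iint\chi\log^+\chi\,d\mu\,d\nu,\qquad \iint(\chi^*)^p\,d\mu\,d\nu\le C\iint\chi^p\,d\mu\,d\nu\quad(p>1).$$
The law of $(X,Y)$ has density $\chi$ with respect to $\mu\otimes\nu$, and $\chi\log\chi\ge-1/e$. So in both cases the relevant right side is finite, and $\chi,\chi^*\in L^p(\mu\otimes\nu)$.

Let $f^*$ be the Hardy–Littlewood maximal function of $f$, which is finite almost everywhere. For $j\ge1$ put
$$\eta_j(u,y)=\sup_{0<t\le1/j}\frac1{2t}\int_{|v-y|\le t}|\varphi(v|u)-\varphi(y|u)|\,dv .$$
Almost everywhere, $\eta_j(u,y)\le f^*(y)\chi^*(u,y)+f(y)\chi(u,y)$. Hence, for $\nu$-almost every $y$, the functions $\eta_j(\cdot,y)$ and $\varphi(y|\cdot)$ belong to $L^p(\mu)$. For $\nu$-almost every $y$ we also have $\eta_j(\cdot,y)\downarrow0$ $\mu$-almost everywhere, by the theorems of Lebesgue and Fubini.

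Fix such a $y$. For $2^{-b}\le1/j$,
$$\Omega_{a,b}\varphi(x,y)\le2^a\int_{B_{2^{-a}}(x)}\big(\eta_j(u,y)+|\varphi(y|u)-\varphi(y|x)|\big)\,d\mu(u).$$
By $(D_p)$, for $\mu$-almost every $x$ and all $j$, the right side tends to $\eta_j(x,y)$ as $a\to\infty$. Letting $j\to\infty$ gives the convergence for $\mu$-almost every $x$. The set of convergence is jointly measurable, so Fubini's theorem completes the proof.

**Proof of Lemma 5.** By discarding points at both ends of a long antichain, we find antichains in $\mathcal T$ of any given length whose coordinates exceed any given bound.

*One block.* Given integers $w\ge2$ and $M\ge0$, choose an antichain $\alpha_1<\dots<\alpha_w$, $\gamma_1>\dots>\gamma_w$ in $\mathcal T$ with all coordinates larger than $M+w$. Let $x[j]$ be the $j$-th binary digit of the first coordinate of $x$, and $y[j]$ that of $y$. Define, modulo 2,
$$\xi_i=x[\alpha_i]+y[M+i],\qquad \zeta_i=y[\gamma_i]+x[M+i],\qquad 1\le i\le w.$$
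Under Lebesgue measure these are $2w$ independent fair bits. This remains true conditionally on $x$, and conditionally on $y$. Let $\Theta$ be the set where all of them vanish, so that $|\Theta|=4^{-w}$.

The box $\Delta_{\alpha_i,\gamma_i}$ determines $\xi_1,\dots,\xi_i$ and $\zeta_i,\dots,\zeta_w$. It leaves the other $w-1$ bits independent and fair. Let $\Xi_i$ be the set where these $w+1$ determined bits vanish, and put $\Xi=\bigcup_i\Xi_i$. At each point of $\Xi_i$, the set $\Theta$ fills a fraction $2^{1-w}$ of the box $\Delta_{\alpha_i,\gamma_i}$. The sets $\Xi_i\cap\{\xi_{i+1}=1\}$ for $i<w$, together with $\Xi_w$, are disjoint. Hence
$$|\Xi|\ge w2^{-w-2}.$$

*Assembling the blocks.* For each $q\ge1$, the assumption on $\Psi$ allows us to choose $w_q\ge2$ with
$$\frac{q\,\big(1+\Psi(1+q2^{w_q})\big)}{w_q}\le2^{-q-2}.$$
Indeed, take $r$ large with $\Psi(r)/\log r$ small, and then the largest $w_q$ with $1+q2^{w_q}\le r$.

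At stage $q$, build $\lceil2^{w_q}/w_q\rceil\le2^{w_q+1}/w_q$ blocks of length $w_q$, and give each the height $q2^{w_q}$. For each new block, take $M$ beyond all digits used before. Enumerate all the blocks by $j$, with sets $\Theta^j$, $\Xi^j$ and heights $\lambda_j$, and put
$$G=\sup_j\lambda_j\mathbb 1_{\Theta^j}.$$

The bits of all blocks are independent and fair given $x$, and also given $y$. Therefore the integral of $G$ in either variable equals one and the same constant $\sigma$, and
$$\sigma\le\sum_j\lambda_j|\Theta^j|\le\sum_q\frac{2q}{w_q}\le\frac12.$$
So $\chi=1-\sigma+G$ is a density with uniform marginals. Almost every point lies in finitely many $\Theta^j$, whence
$$\int\chi\Psi(\chi)\le\Psi(1)+\sum_j|\Theta^j|(1+\lambda_j)\Psi(1+\lambda_j)\le\Psi(1)+\sum_q\frac{4q\,\Psi(1+q2^{w_q})}{w_q}<\infty.$$

The sets $\Xi^j$ are independent, and each stage contributes at least $1/4$ to $\sum_j|\Xi^j|$. By the Borel–Cantelli lemma, almost every point lies in infinitely many of them. If it lies in a set $\Xi^j$ of stage $q$, one of the averages $\bar\chi_{\alpha_i,\gamma_i}$ of that block is at least $q2^{w_q}2^{1-w_q}=2q$. This proves the lemma.

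**Proof of Lemma 6.** Let $v_D$ be the volume of the unit ball. The marginals are uniform and $(x,y)$ is an interior point. So binomial concentration gives, with probability tending to one,
$$h_k\ge\Big(\frac k{2nv_D}\Big)^{1/D},\qquad \frac l{4n}\le\ell_l\le\frac ln,$$
and also $h_k\to0$ in probability.

We have $2^{-a-1}<k/n\le2^{-a}$ and $2^{-b-1}<l/n\le2^{-b}$. We can therefore choose $j_0$, depending only on $D$ and $\tau$, so that on the above event
$$\Delta:=\Delta_{\alpha,\gamma}(x,y)\subset B(x,\tau h_k)\times[y-\tau\ell_l,y+\tau\ell_l].$$
Moreover, $|\Delta|=2^{-D\alpha-\gamma}\ge ckl/n^2$.

For small $h$, $\Gamma_x(h)$ equals the positive diagonal matrix $\Gamma$ of Section 2. Conditioning on $h_k$ as in the proof of Lemma 3 shows that $S_k/k\to\Gamma$ in probability. Now $e_1'\Gamma^{-1}Z_i=1/\Gamma_{11}$, and $|Z_i|\le\sqrt2$ whenever $K_i\ne0$. Hence, with probability tending to one,
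$$W_{ik}\ge\frac{K_i}{2k\Gamma_{11}}\ge0\quad\text{for all }i.$$
By (3.3) and $H\ge0$, it follows that
$$\widehat\varphi_{k,l}(y|x)\ge\frac{\tau^2}{2\Gamma_{11}}\,\frac n{kl}\,\#\{i:(X_i,Y_i)\in\Delta\}.$$
The count is binomial with mean $n|\Delta|\bar\chi_{\alpha,\gamma}\ge c\bar\chi_{\alpha,\gamma}kl/n$, which tends to infinity. It exceeds half of its mean with probability tending to one, and the lemma follows.

**Proof of the theorems.** For Theorems 1 and 2, we check the hypotheses of Lemma 3 at $\mu\otimes\nu$-almost every point. The limit (3.1) for the bounded function $P$ follows from Lemma 2 or from $(D_p)$. Since $P>0$ almost everywhere, $g(y)>0$ whenever $f(y)>0$. Thus $\nu$-almost every $y$ is a Lebesgue point of $g$ with $g(y)>0$.

It remains to verify (3.2), and it suffices to take $A=2^j$ with $j\in\mathbb N$. If $(k,l)$ has scale $(a,b)$, the domain of integration in (3.2) is contained in $Q_{a-1,b-j}(x,y)$, whose measure is at most $2^{j+4}kl/n^2$. So the quantity in (3.2) is at most
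$$2^{j+4}\max_{\Lambda_n}\Omega_{a-1,b-j}\varphi(x,y).$$
By (2.5), $\min(a,b)\to\infty$ uniformly on $\Lambda_n$.

For Theorem 1, each translate $\mathcal S-(1,j)$ has finite width, and $\varphi\in L^1(\Pi)$. Lemma 2 gives (3.2) $\Pi$-almost everywhere, hence $\mu\otimes\nu$-almost everywhere. For Theorem 2, Lemma 4 gives (3.2).

For Theorem 3, let $\mathcal T$ be the image of $\mathcal S$ under (3.4). Keeping every $D$-th point of an antichain of $\mathcal S$ shows that $\mathcal T$ has infinite width. Take $\varphi=\chi$ from Lemma 5, so that $\mathbb E\,\Psi(\chi(X,Y))=\int\chi\Psi(\chi)<\infty$.

For almost every $(x,y)$, Lemma 5 provides a nonrandom sequence of pairs $(k,l)\in\Lambda_n$ along which $\bar\chi_{\alpha,\gamma}(x,y)\to\infty$. Along it $n\to\infty$, because $a\le\log_2n$. By Lemma 6, the estimator tends to infinity in probability along this sequence, hence almost surely along a subsequence. ■
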